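\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\run}[1]{\mathit{Run}(#1)}

\title{A Short Proof of Bro\v{z}ek's Theorem on Optimal Strategies\\
in Stochastic Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bro\v{z}ek showed that Player Max has optimal strategies in a countable
turn-based stochastic reachability game, with arbitrary branching, whenever
the values have no accumulation point other than $0$. We give a short,
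self-contained proof. It rests on one lemma, proved by checking one Bellman
inequality. The proof covers all open winning conditions if the hypothesis is
placed on the values of histories, and an example shows that for these
conditions the values of states do not suffice. We also derive Bro\v{z}ek's
second theorem, strong determinacy, for every open game in which Max has an
optimal strategy from each history.
\end{abstract}

\section{Introduction}

In a turn-based stochastic game, two players, Max and Min, move a token along
the edges of a countable graph. Some states belong to Max, some to Min, and in
the others the move is random. Max wins if the resulting infinite path lies in
a given set $W$. We consider \emph{open} games, where every win for Max is
settled by a finite part of the path. The main examples are
\emph{reachability} games, which Max wins by visiting a target set.

Let $\Prb_s^{\sigma,\pi}[W]$ be the probability that Max wins from the state
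$s$ when Max uses the strategy $\sigma$ and Min uses $\pi$. The \emph{value}
of $s$ is
\[
  v(s):=\sup_\sigma\inf_\pi\Prb_s^{\sigma,\pi}[W],
\]
and $\sigma$ is \emph{optimal} in $s$ if it attains the supremum. The value
$v(w)$ of a history (a finite path) $w$, and optimality from $w$, are defined
in the same way, for the game that starts with $w$ already played. On infinite
graphs optimal strategies need not exist. Our aim is a simple proof of the
following sufficient condition.

\begin{theorem}[Bro\v{z}ek~{\cite[Theorem~1]{B11}}]
\label{thm:opt}
Suppose that an open game $\G$, of arbitrary branching, satisfies
\begin{equation}
\label{eq:star}\tag{$*$}
  V_\eps:=\{v(w)\mid w\text{ is a history and }v(w)\ge\eps\}
  \text{ is finite for each }\eps>0 .
\end{equation}
Then Max has a deterministic strategy that is optimal in every state.
\end{theorem}

In a reachability game, histories and states have the same set of values, so
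\eqref{eq:star} is exactly the hypothesis of~\cite{B11}. For general open
games, \cite{B11} also words the hypothesis in terms of states, but uses it
after turning histories into states. We have stated the form that is used
there. Example~\ref{ex:states} shows that the literal wording is too weak.

The proof has two steps. First, Max can come arbitrarily close to the value by
a \emph{plan} that always ends after finitely many moves and in which Max never
lowers the value. Second, running a plan costs nothing in expected value, so
Max can run plans with errors $1,\frac12,\frac13,\dots$ one after another. The
resulting strategy has error at most $1/k$ for every $k$, and so is optimal.

The other theorem of~\cite{B11} follows quickly. A game is \emph{strongly
determined} if, for each state $s$, each $\nu\in[0,1]$ and each
${\rhd}\in\{>,\ge\}$, either one strategy of Max makes
$\Prb_s^{\sigma,\pi}[W]\rhd\nu$ true against all strategies of Min, or one
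strategy of Min makes it false against all strategies of Max.

\begin{theorem}
\label{thm:sdet}
An open game in which Max has an optimal strategy from each history is
strongly determined. In particular, this applies to open games
satisfying~\eqref{eq:star}.
\end{theorem}

\paragraph{Related work and open questions.}
The only earlier proof of Theorem~\ref{thm:opt} that we know is the original
one. It first treats games without Min, by estimating the loss caused by
value-decreasing moves. It then passes to two players through three auxiliary
game graphs, analyses a strategy that restarts when its guarantee is lost, and
finally adapts this strategy to the mistakes of Min. The proof below handles
both players at once, deletes no edges, and needs no separate treatment of
Min's mistakes.

Several of our ingredients are known. Concatenating finite stretches of
value-preserving play is the idea of~\cite[Lemma~1]{B11}, where Min is absent
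and each stretch has a fixed length. It reflects the thrifty and equalizing
strategies of Dubins and Savage~\cite{DS65}. Fixed lengths do not suffice when
Min has infinitely many choices~\cite{KMST22}. We use instead stop rules that
are finite on every run. These, and the one-step inequalities that they yield,
also come from gambling theory; see~\cite{DS65} and the leavable games
of~\cite{MS96}. The step that we have not seen elsewhere is the comparison with
the function $\min\{v,u+c\}$ in Lemma~\ref{lem:plans}, which gives termination
and preservation of the value together.

For finite games with tail conditions, Gimbert and Horn~\cite{GH08} obtain
optimal strategies by discarding value-changing moves and resetting a strategy
whenever its guarantee becomes too low. Kiefer, Mayr, Shirmohammadi and
Wojtczak~\cite{KMSW17} use resets for almost-sure objectives in countable
games. That method needs a bound on the number of resets and L\'evy's zero-one
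law, and we need neither. It is also shown in~\cite{KMSW17} that Max has
memoryless optimal strategies in finitely-branching reachability games where
Max has no value-decreasing moves. With infinite branching, Max may need
infinite memory even if all values are~$1$~\cite[Theorem~2]{KMST22}.

Conjecture~1 of~\cite{B11} says that a game is strongly determined as soon as
one of the players has an optimal strategy in every state.
Theorem~\ref{thm:sdet} confirms this for reachability games when that player is
Max. We do not address the case of Min, or winning conditions that are not
open.

\paragraph{Outline of the paper.}
Section~\ref{sec:defs} contains the definitions, the reduction to reachability,
and the standard description of values by the Bellman functional.
Section~\ref{sec:games} proves the two theorems.

\section{Preliminaries}
\label{sec:defs}

\begin{definition}
A \emph{game graph} consists of a countable set of states
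$S=S_0\uplus S_1\uplus S_2$, a transition relation $\to$ under which every
state has a successor, and, for each $s\in S_0$, a probability distribution
$\delta(s,\cdot)$ on the successors of $s$. States in $S_0$ are stochastic,
those in $S_1$ belong to Max, and those in $S_2$ belong to Min.
\end{definition}

Infinite paths are called \emph{runs}, and $\run{w}$ denotes the set of runs
that begin with the history $w$.

\begin{definition}
An \emph{open game} is a game graph together with a set $W$ that is a union of
sets $\run{w}$. It is a \emph{reachability game} with target $T\subseteq S$ if
$W$ is the set of runs that visit $T$.
\end{definition}

A \emph{strategy} of a player gives, for each history that ends in a state of
that player, a distribution on the successors of this state. It is
\emph{deterministic} if each of these distributions is a point mass. An initial
state and a strategy for each player determine the probability measure
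$\Prb_s^{\sigma,\pi}$ on runs. We write $X_n$ for the state after $n$ steps,
and omit the indices of $\Prb$ and $\Exp$ when they are clear. A transition
$s\to r$ is \emph{value-preserving} if $v(r)=v(s)$, and
\emph{value-decreasing} if $v(r)<v(s)$.

\subsection{Technical Assumptions}

As in~\cite{B11}, we unfold the game. The new states are the histories, a
transition extends a history by one step, and owners and probabilities are
those of the last state. Put $T:=\{w\mid\run{w}\subseteq W\}$. This set is
closed under extension, and since $W$ is open, a run lies in $W$ exactly when
one of its prefixes lies in $T$. Playing the original game from a history $w$
is therefore the same as playing from the new state $w$ with target $T$. So it
suffices to prove both theorems under the following assumption, with
``state'' in place of ``history'' in their hypotheses.

\begin{assumption}
\label{as:reach}
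The game is a reachability game, and no transition leaves its target $T$.
\end{assumption}

If the original game is not a reachability game, unfolding can create new
values. This is why \eqref{eq:star} refers to histories.

\begin{example}
\label{ex:states}
Let Max own a state $a$, with $a\to a$ and $a\to b$. The stochastic state $b$
moves to $b$ or to $c$ with probability $1/2$ each, and $c$ is absorbing. Let
$W$ be the union of the sets $\run{a^nb^mc}$ over $1\le m\le n$. There are only
three states, so their values form a finite set. After the history $a^nb$, Max
wins with probability $1-2^{-n}$, and staying in $a$ forever loses. Hence
$v(a)=1$, but no strategy wins with probability $1$.
\end{example}

\subsection{Known Results for Reachability Games}

From now on Assumption~\ref{as:reach} is in force. The \emph{Bellman
functional} is the monotone map on functions $f\colon S\to[0,1]$ given by
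\[
\V(f)(s):=
\begin{cases}
1 & s\in T,\\
\sum_{s\to r}\delta(s,r)f(r) & s\in S_0\setminus T,\\
\sup_{s\to r}f(r) & s\in S_1\setminus T,\\
\inf_{s\to r}f(r) & s\in S_2\setminus T.
\end{cases}
\]
We use one standard fact, and include its proof for completeness.

\begin{fact}[cf.~{\cite[Theorem~3.1]{BBKO11}}]
\label{fa:bellman}
We have $\V(v)=v$. If $\V(f)\le f$, then for all $s\in S$ and $\eps>0$, Min has
a strategy $\pi$ with $\sup_\sigma\Prb_s^{\sigma,\pi}[W]\le f(s)+\eps$. In
particular, $\V(f)\le f$ implies $v\le f$.
\end{fact}

\begin{proof}
After the first step, the players may choose their continuations separately for
each successor $r$. For any $\eta>0$, Max has a continuation that wins with
probability at least $v(r)-\eta$, and Min can hold any given continuation to
$v(r)+\eta$. This gives $\V(v)=v$.

Let $\V(f)\le f$, so that $f=1$ on $T$. When step $n\ge1$ is Min's, let Min
choose $X_n$ with $f(X_n)\le f(X_{n-1})+\eps2^{-n}$. No other step increases
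$f$ in expectation. Thus $\Prb[X_n\in T]\le\Exp[f(X_n)]\le f(s)+\eps$, and
$\Prb[X_n\in T]$ tends to $\Prb[W]$.
\end{proof}

\section{Reachability Games}
\label{sec:games}

\subsection{Proof of Theorem~\ref{thm:opt}}

We use \eqref{eq:star} only through the following gap property: for every
$\eps>0$ there is $\gamma\in(0,\eps]$ such that
\begin{equation}
\label{eq:gap}
  v(r)\le v(s)-\gamma
  \quad\text{whenever $s\in S_1$, $v(s)\ge\eps$, and $s\to r$ is
  value-decreasing.}
\end{equation}
Indeed, take a positive $\gamma\le\eps/2$ that is smaller than all distances
between distinct members of the finite set $V_{\eps/2}$. Either $v(r)$ belongs
to this set, as $v(s)$ does, or $v(r)<\eps/2\le v(s)-\gamma$.

\begin{definition}
A \emph{plan} from $s$ is a deterministic strategy of Max together with a rule
that decides, from the history so far, when to stop. We require that on every
run from $s$ consistent with the strategy, the rule stops after finitely many
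steps (possibly none), and that all moves of Max until then are
value-preserving. The plan \emph{secures} $p$ if, against every strategy of
Min, it stops in $T$ with probability at least $p$.
\end{definition}

The number of steps of a plan need not be bounded. Let $u(s)$ be the supremum
of the numbers secured by plans from $s$. Stopping at once is a plan, so
$0\le u\le1$, and $u=1$ on $T$. Making one step, value-preserving if it is
Max's, and then following a plan from the state reached is again a plan. By
choosing for each successor $r$ a plan that secures $u(r)-\eta$, and letting
$\eta\to0$, we get
\begin{equation}
\label{eq:u}
\begin{aligned}
  u(s)&\ge\V(u)(s) &&\text{if $s\in S_0\cup S_2$,}\\
  u(s)&\ge u(r)    &&\text{if $s\in S_1$ and $s\to r$ is value-preserving.}
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:plans}
If \eqref{eq:star} holds, then $u\ge v$.
\end{lemma}

\begin{proof}
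Suppose that $d:=\sup_s\,(v(s)-u(s))>0$. Take $\gamma$ from~\eqref{eq:gap} for
$\eps=d/2$, and put
\[
  c:=d-\gamma\ \ge\ d/2,\qquad f:=\min\{v,\;u+c\}.
\]
We show that $\V(f)\le f$. Fact~\ref{fa:bellman} then gives $v\le f\le u+c$,
which is impossible because $c<d$.

If $f(s)=v(s)$, then $\V(f)(s)\le\V(v)(s)=f(s)$. Otherwise
$f(s)=u(s)+c<v(s)$, so $s\notin T$ and $v(s)>d/2$. For $s\in S_0\cup S_2$,
\eqref{eq:u} gives $\V(f)(s)\le\V(u)(s)+c\le f(s)$. For $s\in S_1$, each
transition $s\to r$ has $v(r)\le v(s)$, and by~\eqref{eq:u}
and~\eqref{eq:gap}, respectively,
\begin{align*}
  f(r)&\le u(r)+c\le u(s)+c=f(s)
      &&\text{if $v(r)=v(s)$,}\\
  f(r)&\le v(r)\le v(s)-\gamma\le u(s)+d-\gamma=f(s)
      &&\text{if $v(r)<v(s)$.}
\end{align*}
So $\V(f)(s)\le f(s)$ in this case too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Lemma~\ref{lem:plans}, we can fix for each state $r$ and each $k\ge1$ a plan
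$P_{r,k}$ from $r$ that secures $v(r)-1/k$. Max plays in stages $k=1,2,\dots$.
In stage $k$, Max follows $P_{r,k}$ until it stops, where $r$ is the state in
which the stage begins. (If at some history all the remaining stages stop at
once, Max continues with any fixed deterministic strategy.)

Fix an initial state $s$ and a strategy of Min. Stage $k$ begins at a finite
stopping time $N_k$. Before that time Max preserves the value. Since $\V(v)=v$
and $T$ is never left, stochastic steps preserve the value in expectation, and
Min cannot decrease it. Hence $\Exp[v(X_{\min\{n,N_k\}})]\ge v(s)$ for all $n$,
and bounded convergence gives $\Exp[v(X_{N_k})]\ge v(s)$. Given the history up
to time $N_k$, stage $k$ ends in $T$ with probability at least
$v(X_{N_k})-1/k$. Therefore
\[
  \Prb[W]\ \ge\ \Exp[v(X_{N_k})]-1/k\ \ge\ v(s)-1/k .
\]
This holds for every $k$, so $\Prb[W]\ge v(s)$.
\end{proof}

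\subsection{Proof of Theorem~\ref{thm:sdet}}

Assume that Max has an optimal strategy in every state. By
Theorem~\ref{thm:opt}, this is so under~\eqref{eq:star}. Let $A$ be the set of
states $r$ from which some strategy of Max wins with probability greater than
$v(r)$ against every strategy of Min.

\begin{lemma}
\label{lem:min}
If $s\notin A$, then Min has a strategy $\pi$ with
$\sup_\sigma\Prb_s^{\sigma,\pi}[W]\le v(s)$.
\end{lemma}

\begin{proof}
For each state $t$ fix a strategy $\sigma_t$ that is optimal in $t$ and, if
$t\in A$, witnesses this membership. Every $r\notin A$ has the following
properties.
\begin{enumerate}
\item If $r\in S_0$, all successors of positive probability lie outside $A$.
\item If $r\in S_1$, all value-preserving transitions from $r$ lead outside
$A$.
\item If $r\in S_2$, some value-preserving transition from $r$ leads outside
$A$.
\end{enumerate}
Indeed, suppose one of them fails. Let one step be made from $r$, in the second
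case along an offending transition, and let Max follow $\sigma_t$ from the
state $t$ reached. Since $\V(v)=v$, this wins with probability greater than
$v(r)$ against every strategy of Min, contrary to $r\notin A$.

As long as Max preserves the value, let Min take the transitions of item~3.
During this time the play almost surely stays outside $A$. After the first
value-decreasing move $r\to t$ of Max, let Min switch to a strategy that holds
Max to probability at most $v(r)$ from $t$. One exists by
Fact~\ref{fa:bellman}, with $f=v$ and $\eps=v(r)-v(t)$.

Fix a strategy of Max, and let $D_n$ be the event that the switch happens
within the first $n$ steps. Put $M_n:=v(r)$ on $D_n$, with $r$ as above, and
$M_n:=v(X_n)$ otherwise. The moves of the players leave $M_n$ unchanged, and
stochastic steps preserve its expectation, so $\Exp[M_n]=v(s)$. By the choice
of Min's continuation, and because $v=1$ on $T$,
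\[
  \Prb[X_n\in T]\ \le\ \Prb[W\wedge D_n]+\Prb[X_n\in T\wedge\neg D_n]
  \ \le\ \Exp[M_n]\ =\ v(s).
\]
Now let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdet}]
Fix $s$, $\nu$ and $\rhd$. If $v(s)\rhd\nu$, Max wins with an optimal strategy.
If $v(s)<\nu$, Min wins by Fact~\ref{fa:bellman} with $f=v$ and
$\eps<\nu-v(s)$. In the remaining case $\nu=v(s)$ and $\rhd$ is $>$. Then Max
wins if $s\in A$, by the definition of $A$, and Min wins if $s\notin A$, by
Lemma~\ref{lem:min}.
\end{proof}

\end{document}
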